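# Asymptotically exact iteration count of a predictor-corrector interior-point algorithm on Csizmadia's matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török tested a predictor-corrector interior-point algorithm, with a ratio test and no neighbourhood, on linear complementarity problems with Csizmadia's matrix. The handicap of this matrix is exponential in the dimension $n$. Their iteration numbers depend strongly on the starting point and very little on the algebraically equivalent transformation (AET). We determine the iteration number for the starting points $x^0=\lambda e$, $s^0=\eta e$ and a class of AET functions containing $t^2-t+\sqrt t$ and $t^\gamma$, $0<\gamma\le 1/2$. For $1\le\lambda/\eta\le 2^n$ and fixed relative accuracy, we obtain an explicit formula with error $O(n)$. The upper bound in this formula requires $\lambda/\eta$ to stay five per cent away from $2,4,8,\dots$. Over such ratios the count is linear in $n$ when the ratio is fixed, and quadratic in the worst case. The AET function enters the formula only through an exponent at zero, so inflection points can affect only the error term.

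**Keywords.** Complexity analysis; Csizmadia's matrix; Interior-point algorithm; Linear complementarity problems; Lower bounds.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

The iteration bounds of interior-point algorithms (IPAs) for $P_*(\kappa)$-linear complementarity problems (LCPs) depend on the handicap $\kappa$, see Kojima et al. [10]. De Klerk and E.-Nagy [5] used a triangular matrix of Csizmadia to show that the handicap can be exponential. Its value for this matrix is $2^{2n-8}-1/4$ when $n\ge4$ [6]. The corresponding LCPs can be solved by forward substitution, but they have become a standard test of how IPAs react to a large handicap. Darvay et al. [4] observed small iteration numbers on them. E.-Nagy and Varga [7] also studied these problems, including the very short steps that occur and the role of the starting point.

Illés, Rigó and Török [9] applied the AET technique of Darvay [3] with the function $t^2-t+\sqrt t$, which has an inflection point. Their complexity theorem concerns a short-step predictor-corrector (PC) IPA. Their experiments use a different method, which takes ratio-test steps and ignores the distance from the central path. For $n=100$ it needed about 5 iterations when $x^0\ll s^0$, about 55 when the two vectors were comparable, and up to 380 when $x^0\gg s^0$. Changing the AET function made little difference. We ask which law governs these numbers, and where the AET function enters it.

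Recent results do not answer this question. Ma, Végh and Vladu [11] reduced the dependence on the handicap to $\sqrt{1+\kappa}$, which is still exponential here. E.-Nagy and Végh [8] obtained a polynomial algorithm for a class containing Csizmadia's matrix, but it rescales the problem by means of the ellipsoid method. Lower bounds such as that of Allamigeon et al. [1] concern iterates confined to a neighbourhood of the central path. We know of no earlier polynomial upper bound, and no lower bound, for the implemented method on these problems.

We take $x^0=\lambda e$, $s^0=\eta e$, and write $\rho=\lambda/\eta$ and $\ell=\log_2\rho$. Let $\sigma$ be the fraction of the step to the boundary. Let $\gamma\in(0,1/2]$ be the exponent at zero of an AET function from the class of Subsection 2.2, and put

$$b=\frac{-\log(1-\sigma^2)}{\log(1+\sigma)},\qquad \Gamma=1+\gamma b,$$

$$G(n,\ell)=\int_\ell^n\min\Big\{\ell,\frac t\Gamma\Big\}\,dt=\begin{cases}n\ell-\frac12(\Gamma+\Gamma^{-1})\ell^2,&0\le \ell\le n/\Gamma,\\[2pt] (n^2-\ell^2)/(2\Gamma),& n/\Gamma\le\ell\le n.\end{cases}\tag{1.1}$$

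Suppose that $1\le\rho\le2^n$ and $|2^k-\rho|\ge\rho/20$ for $k=1,\dots,n-1$. We prove that the number of iterations needed for a fixed relative accuracy is

$$\frac{G(n,\ell)}{2\log_2(1+\sigma)}+O(n).$$

The lower bound does not need the separation from powers of two. We also give bounds for $\rho\le1$ and $\rho\ge2^n$.

The proof follows one coordinate at a time. A slack $s_i$ has to grow from $\eta$ to the order of $\lambda$, and a step blocked by $x_i$ multiplies it by about $1+\sigma$. Only one slack can be in the middle of this range at any time. The corrector ends the wait early if $x_i$ becomes small enough, and this is where $\gamma$ appears.

Section 2 introduces the problems and the AET functions, and Section 3 states the algorithm. Section 4 analyses its steps, and Section 5 counts them. Section 6 returns to the experiments of [9], and Section 7 lists what remains open.

## 2. Preliminaries

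### 2.1. LCPs with Csizmadia's matrix

Products and inequalities of vectors are componentwise, and $e$ is the all-one vector. We seek $x,s\ge0$ with $s=Mx+q$ and $xs=0$, where

$$(Mx)_i=x_i-\sum_{j<i}x_j,\qquad q=s^0-Mx^0,\qquad x^0=\lambda e,\quad s^0=\eta e,\quad \lambda,\eta>0.$$

The starting point is central, with $\mu^0=\lambda\eta$. The algorithm below is invariant under multiplication of $(x,s,q)$ by a positive number. We therefore assume $\eta=1$, so that $x^0=\rho e$ and $\mu^0=\rho$.

For $s=Mx+q$, put $z_i=s_i-x_i$ and $h_i=s_i+x_i$. Then

$$z_1=1-\rho,\qquad z_{i+1}=z_i+\rho-x_i=s_i+\rho-2x_i.\tag{2.1}$$

We use this recursion to define $z_{n+1}$ as well. Since $z_{i+1}+\rho=2(z_i+\rho)-s_i$, we have

$$z_i+\rho=2^{i-1}\Big(1-\sum_{j<i}2^{-j}s_j\Big).\tag{2.2}$$

The solution is obtained recursively from $x_i^*=\max\{0,-z_i^*\}$ and $s_i^*=\max\{0,z_i^*\}$.

### 2.2. A class of AET functions

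Let $\varphi$ be continuously differentiable on $(0,\infty)$, with $\varphi'>0$. Newton's method for $\varphi(xs/\mu)=\varphi(e)$ has the right-hand side $xs\,r(xs/\mu)$, where

$$r(t)=\frac{\varphi(1)-\varphi(t)}{t\varphi'(t)}.$$

**Definition 2.1.** The function $\varphi$ is *admissible with exponent* $\gamma\in(0,1/2]$ if $t^\gamma r(t)$ has a finite positive limit as $t\to0$, and there is an $R>0$ such that

$$-R\le r(t)\le-\frac12+\min\Big\{\frac4{\sqrt t},\frac2t\Big\}\qquad(t>0).$$

For an admissible function there are positive constants $c,C,t_0$ such that

$$r(t)\le Ct^{-\gamma}\quad(t>0),\qquad r(t)\ge ct^{-\gamma}\quad(0<t\le t_0).\tag{2.3}$$

**Lemma 2.2.** *The function $t^2-t+\sqrt t$ is admissible with exponent $1/2$. For $0<\gamma\le1/2$, the function $t^\gamma$ is admissible with exponent $\gamma$.*

*Proof.* For the first function and $v=\sqrt t$,

$$r(t)+\frac12=\frac{v^2-\frac32v+2}{v(4v^3-2v+1)}.$$

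The numerator is positive. As $v^3\ge v^2-v/4$, we have $4v^3-2v+1\ge4v^2-3v+1>0$. The two upper bounds in the definition are equivalent to the nonnegativity of the left-hand sides of

$$16v^3-v^2-\tfrac{13}2v+2\ge15v^2-\tfrac{21}2v+2,\qquad 7v^3+\tfrac32v^2-6v+2\ge\tfrac{17}2v^2-\tfrac{31}4v+2.$$

Both quadratics have negative discriminant. Moreover, $\sqrt t\,r(t)\to2$ as $t\to0$.

For $t^\gamma$ we have $r(t)=(t^{-\gamma}-1)/\gamma\ge-1/\gamma$. This expression is nondecreasing in $\gamma$, so $r(t)\le2/\sqrt t-2\le1/t-1$. Finally, $t^\gamma r(t)\to1/\gamma$. ∎

## 3. Predictor-corrector algorithm with a ratio test

Fix an admissible $\varphi$ and parameters $\sigma\in(0,1)$, $\theta\in[0.999,1)$ and $\nu\ge1/2$. We enlarge $R$ so that $R\ge\nu$. A *step with right-hand side $a$* solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=a,$$

and moves to $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$. Here $\alpha=\min\{3,\sigma\alpha_{\max}\}$, where $\alpha_{\max}\in(0,\infty]$ is the step length to the boundary of the nonnegative orthant.

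> **Algorithm 1.** Let $0<\varepsilon\le1/10$, and start from $(x^0,s^0)$.
>
> **while** $x^Ts>\varepsilon\mu^0$ **do**
> 1. Set $\hat\mu=(1-\theta)x^Ts/n$.
> 2. *(Predictor step)* Take the step with $a=-\nu xs$.
> 3. *(Corrector step)* At the new point, take the step with $a=xs\,r(xs/\hat\mu)$.

For $\varphi(t)=t^2-t+\sqrt t$, $\nu=1/2$, $\theta=0.999$ and $\sigma=0.9999$, this is Algorithm 2 of [9]. We take the corrector's target to be the value called $\mu^p$ there, and we express the tolerance relative to $\mu^0$.

All arithmetic is exact. We denote the number of steps by $N$, so there are $N/2$ iterations. A *point* means the starting point or the result of a step. The letters $c,C$ denote positive constants that may change between occurrences. They, and the constants in $O(\cdot)$, depend only on $\varphi,\sigma,\theta,\nu$.

Write $a_i=r_ix_is_i$. In both kinds of step,

$$-Rx_is_i\le a_i\le-\tfrac12x_is_i+\min\{4\sqrt{\hat\mu x_is_i},\,2\hat\mu\}.\tag{3.1}$$

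Put $P_i=-\sum_{j<i}\Delta x_j$ for $1\le i\le n+1$. Then $z_i^+=z_i+\alpha P_i$, and the Newton system gives

$$\frac{\Delta x_i}{x_i}=\frac{r_is_i-P_i}{h_i},\qquad\frac{\Delta s_i}{s_i}=\frac{r_ix_i+P_i}{h_i},\tag{3.2}$$

$$P_{i+1}=\Big(1+\frac{x_i}{h_i}\Big)P_i-\frac{a_i}{h_i},\qquad-\frac{a_i}{h_i}\le R\min\{x_i,s_i\}.\tag{3.3}$$

With $u_i=-\alpha\Delta x_i/x_i\le\sigma$, we have

$$x_i^+=(1-u_i)x_i,\qquad s_i^+=(1+u_i+\alpha r_i)s_i.\tag{3.4}$$

A step is *blocked at $i$* if $u_i=\sigma$.

## 4. Analysis of the predictor-corrector algorithm

For each iteration, let $\omega$ be the value of $\max_i\sqrt{x_is_i/\rho}$ at its beginning. We attach this value to both of its steps, and call them *early* if $\omega\ge1/10$. The first lemma takes the place of a neighbourhood condition.

**Lemma 4.1.** *The values $\omega$ decrease from $1$. In every step, $xs\le\omega^2\rho e$ and $\hat\mu\le\omega^2\rho/1000$. Every point satisfies $xs\le\rho e$. Moreover,*

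$$\sum_{\text{all steps}}\alpha\omega\le12,\qquad\sum_{\text{early steps}}\alpha\le34,\qquad\sum_{\text{all steps}}\alpha\le6\ln(n/\varepsilon)+6.$$

*Proof.* By (3.4) and the arithmetic-geometric mean inequality,

$$\sqrt{x_i^+s_i^+}\le(1+\alpha r_i/2)\sqrt{x_is_i}.$$

The right-hand side is at most $(1-\alpha/4)\sqrt{x_is_i}$ in a predictor step. In a corrector step it is at most this quantity plus $2\alpha\sqrt{\hat\mu}$. The bound on $\hat\mu$ follows from its definition, and gives $2\sqrt{\hat\mu}\le\omega\sqrt\rho/15$.

Let $\alpha_p,\alpha_c\le3$ be the two step lengths of an iteration, and let $\omega'$ be the next value of $\omega$. Since $\alpha_p\alpha_c\le\frac32(\alpha_p+\alpha_c)$,

$$\frac{\omega'}{\omega}\le\Big(1-\frac{\alpha_p}4\Big)\Big(1-\frac{\alpha_c}4\Big)+\frac{\alpha_c}{15}\le1-\frac{\alpha_p+\alpha_c}{12}.$$

The first sum is now bounded by telescoping. Taking logarithms shows that the iterations with $\omega\ge\tau$ have total step length at most $12\ln(1/\tau)+6$. Apply this with $\tau=1/10$ and with $\tau=\sqrt{\varepsilon/n}$; the latter bounds $\omega$ from below in every executed iteration. ∎

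From (3.1), (3.4) and Lemma 4.1 we also obtain

$$x_is_i^+\le2x_is_i+6\hat\mu\le3\rho.\tag{4.1}$$

An index $i\le n$ is *regular* if $i=1$ or $|2^{i-1}-\rho|\ge\rho/20$. We call $\rho$ *separated* if all indices are regular. Every $\rho\le1$ and every $\rho\ge2^n$ is separated. An index $i$ is *pending* at a point if

$$2\le i\le n,\qquad2^{i-1}\ge1.05\rho,\qquad z_i\le\rho/50.$$

The next lemma describes where the points can lie. The inequality $x\ge x^*$ is the least-element property of $Z$-matrices [2].

**Lemma 4.2.** *The following statements hold at every point.*

*(a) We have $x^*\le x\le\rho e$ and $z_1\le\dots\le z_{n+1}$.*

*(b) If $z_i\le\rho/50$, then $x_j\ge0.49\rho$ and $s_j<3$ for all $j<i$.*

*(c) A step from a point with a pending index is early. If the algorithm stops at the point, then $z_i>\rho/50$ for all $i\ge\ell+2$.*

*(d) If $i$ is pending, then $z_i^*\ge\rho/20$. If $i\ge2$ is regular and not pending, then $h_i>\rho/50$.*

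*Proof.* (a) Suppose the bounds on $x_j$ hold for $j<i$. Then $1-\rho\le z_i\le z_i^*$, so $x_i\ge\max\{0,-z_i\}\ge x_i^*$. If $x_i>\rho$, then $s_i>1$, contrary to $x_is_i\le\rho$. The monotonicity of $z$ follows from (2.1).

(b) By (2.1) and (a), $2x_j=s_j+\rho-z_{j+1}\ge0.98\rho$. Now use $x_js_j\le\rho$.

(c) Suppose that $z_i\le\rho/50$ and $xs\le\tau\rho e$. By (b), $s_j\le\tau/0.49$ for $j<i$. Hence (2.2) gives

$$2^{i-1}(1-\tau/0.49)\le1.02\rho.$$

If $i$ is pending, the choice $\tau=\omega^2$ yields $\omega^2\ge0.014$. At termination we may take $\tau=1/10$, which yields $2^{i-1}<2\rho$.

(d) If $s_j^*=0$ for all $j<i$, then $z_i^*=2^{i-1}-\rho$ by (2.2). Otherwise, some $j<i$ has $x_j^*=0$, and $z_i^*\ge z_{j+1}^*\ge\rho$. This proves the first claim. For the second, either $z_i>\rho/50$, or $z_i\le2^{i-1}-\rho\le-\rho/20$. In both cases use $h_i\ge|z_i|$. ∎

The corrector can increase some coordinates of $x$. We control this by comparing its direction with the directions towards $x^*$ and $x^0$.

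**Lemma 4.3.** *The following statements hold in every step.*

*(a) For $1\le j\le i\le n+1$, we have $P_i\ge P_j-\frac\omega{15}(z_i-z_j)$.*

*(b) If $i$ is pending, then $\rho/320\le P_i\le2R\,2^i$.*

*(c) If $i$ is regular, then $P_i\ge-4h_i$.*

*In a predictor step, $\Delta x\le0$.*

*Proof.* We have $J\Delta x=a$, where $J=\operatorname{diag}(s)+\operatorname{diag}(x)M$. This matrix is lower triangular, with positive diagonal and nonpositive off-diagonal entries. Thus $J^{-1}\ge0$, which proves the last assertion. Furthermore,

$$J(x^*-x)=sx^*+xs^*-2xs\ge-2xs,\qquad J(x^0-x)=\rho s+x-2xs.$$

Consequently, let $0\le\beta\le1/4$ and suppose that

$$a_j\le\beta(\rho s_j+x_j)-\tfrac12x_js_j\qquad(j<i).\tag{4.2}$$

Then

$$\Delta x_j\le(\tfrac14-\beta)(x_j^*-x_j)+\beta(\rho-x_j)\qquad(j<i).\tag{4.3}$$

(a) Lemma 4.1 gives

$$4\sqrt{\hat\mu x_js_j}\le\frac{2\omega}{\sqrt{1000}}(\rho s_j+x_j).$$

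So (4.2) holds for all indices with $\beta=\omega/15$. By (4.3), $\Delta x\le\frac\omega{15}(\rho e-x)$. Sum these inequalities and use (2.1).

(b) For $j<i$, Lemma 4.2(b) gives $2\hat\mu\le\rho/500\le x_j/240$. Thus (4.2) holds with $\beta=1/240$. Summing (4.3), we obtain

$$P_i\ge(\tfrac14-\beta)z_i^*-\tfrac14z_i+\beta z_1\ge\Big(\frac{59}{4800}-\frac1{200}-\frac1{240}\Big)\rho=\frac\rho{320}.$$

The upper bound follows from $P_1=0$ and $P_{j+1}\le2\max\{P_j,0\}+3R$ for $j<i$.

(c) Only nonpending indices $i\ge2$ remain. For these, (a) and Lemma 4.2(d) give $P_i\ge-(z_i+\rho)/15\ge-51h_i/15$. ∎

It follows that the slack of a regular index is nondecreasing during the early steps, up to a constant factor.

**Lemma 4.4.** *Let $i$ be regular. If a sequence of consecutive early steps leads from $(x,s)$ to $(x',s')$, then*

$$s_i'\ge c\,s_i\prod\big(1+\max\{u_i,0\}\big),$$

*where the product is over these steps. At the beginning of every early step,*

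$$s_i\ge c,\qquad x_is_i^{b+1}\ge c\rho.\tag{4.4}$$

*Proof.* By (3.2), (3.4), Lemma 4.3(c) and the ratio test,

$$s_i^+/s_i\ge\max\big\{1-\sigma,\ 1+\max\{u_i,0\}-(R+4)\alpha\big\}.\tag{4.5}$$

Hence $s_i^+/s_i\ge(1+\max\{u_i,0\})e^{-C\alpha}$. To see this, use the second term of (4.5) when $(R+4)\alpha\le1/2$, and the first term otherwise. The early steps have total length at most 34, which proves the product bound and $s_i\ge c$.

The concave function $\log(1-u)+(b+1)\log(1+u)$ vanishes at $0$ and at $\sigma$. Therefore $(1-u)(1+\max\{u,0\})^{b+1}\ge1$ for all $u\le\sigma$. Each step thus multiplies $x_is_i^{b+1}$ by at least $e^{-C\alpha}$, and the initial value is $\rho$. ∎

## 5. Complexity bound

We begin with two lower bounds, which do not require $\rho$ to be separated. In their proofs we may assume that the algorithm terminates.

**Lemma 5.1.** *For every $\rho>0$,*

$$N\ge\frac{\rho}{3\rho+10}\big(n-\max\{\ell,0\}-2\big).$$

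*Proof.* Let $F$ be the largest index with $x_F\ge\rho/2$, or $F=0$ if there is none. Initially $F=n$.

Suppose a step decreases $F$ to $F^+$. By (4.1), $z_F^+\le s_F^+\le6$, so $\sum_{j<F}(\rho-x_j^+)\le5+\rho$. Each $j$ with $F^+<j<F$ contributes more than $\rho/2$ to this sum. Hence $F-F^+\le3+10/\rho$.

If $F\ge1$ at termination, then $1-\rho\le s_F\le2\varepsilon\le1/5$. It follows that $\rho\ge4/5$ and $z_F<0$. By Lemma 4.2(c), $F<\ell+2$. ∎

For the sharp bounds, put $T_i=\min\{\rho,2^{i/\Gamma}\}$.

**Lemma 5.2.** *For every $\rho\ge1$,*

$$N\ge\sum_{\ell+2\le i\le n}\log_{1+\sigma}T_i-O(n).$$

*Proof.* The claim is trivial for bounded $\rho$, so we assume that $\rho\ge5000$ is sufficiently large. Fix $i\ge\ell+2$. This index is regular, and it is pending whenever $s_i\le\rho/50$.

We first show that, in every step where $i$ is pending,

$$P_i\ge c_1T_i^\Gamma,\qquad r_is_i\le C_1s_i^\Gamma.\tag{5.1}$$

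Put $m=\lceil\ell\rceil+2$. Every $j$ with $m\le j<i$ is pending and has $x_j\ge0.49\rho$ and $s_j<3$. Hence $1+x_j/h_j\ge2-7/\rho$ and $a_j/h_j\le1\le320P_j/\rho$. By (3.3),

$$P_{j+1}\ge(2-327/\rho)P_j.$$

Let $i'=\min\{i,\max\{m,\lceil\Gamma\ell\rceil\}\}$. Since $i'-m\le\Gamma\ell$, we get

$$P_i\ge P_{i'}\ge\frac\rho{320}\,2^{i'-m}(1-164/\rho)^{\Gamma\ell}\ge c\,2^{i'}\ge c\,T_i^\Gamma.$$

The second inequality in (5.1) is trivial for a predictor step. For a corrector step, (2.3) and (4.4) give $r_i\le C(\rho/(x_is_i))^\gamma\le Cs_i^{\gamma b}$. This proves (5.1).

Choose $c_2\le1/100$ with $C_1c_2^\Gamma\le c_1/2$. Since $T_i\ge\rho^{1/\Gamma}$, we may assume $c_2T_i>100$. Call $i$ *active* if $100\le s_i\le c_2T_i$. An active index has $x_i\le\rho/100$ and $z_i\le\rho/100$. By Lemma 4.2(b), at most one index is active at any point.

In a step where $i$ is active, (5.1) gives $r_is_i\le P_i/2$. Thus $\sigma\ge u_i\ge\alpha P_i/(2h_i)$. Using $r_ix_i\le2\hat\mu/s_i$ and $T_i^\Gamma\ge\rho$, we obtain

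$$\alpha r_i\le\frac{2\max\{r_i,0\}(x_i+s_i)}{P_i}\le C\Big(\frac1{s_i}+\frac{s_i}{T_i}\Big).$$

By (3.4),

$$s_i^+\le(1+\sigma)s_i+C_2(1+s_i^2/T_i).\tag{5.2}$$

Initially $s_i=1$, and at termination $s_i>\rho/50$. Consider the first point with $s_i>c_2T_i$, and the last earlier point with $s_i<100$. At the latter, (4.4) gives $x_i\ge c\rho$. By (4.1), the following point has $s_i\le y_0$ for a constant $y_0\ge1$. From then on, $i$ is active until $s_i$ exceeds $c_2T_i$.

Define $y_{j+1}=(1+\sigma)y_j+C_2(1+y_j^2/T_i)$, and let $k$ be the first index with $y_k>c_2T_i$. This recursion is monotone, so (5.2) shows that $i$ is active in at least $k$ steps. The sequence $y_j$ grows at least geometrically, and hence

$$\sum_{j<k}\Big(\frac1{y_j}+\frac{y_j}{T_i}\Big)=O(1).$$

Therefore $c_2T_i<y_k\le C(1+\sigma)^k$, that is, $k\ge\log_{1+\sigma}T_i-O(1)$. The sets of steps counted for different $i$ are disjoint, so we can add these bounds. ∎

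For the upper bounds, assume that $\rho$ is separated. Call a step *long* if $\alpha\ge\alpha_0:=\sigma/(2R+8)$, and *short* otherwise. By Lemma 4.1, there are $O(\log(n/\varepsilon))$ long steps.

In a short step, some variable is multiplied by $1-\sigma$. By (4.5), it is not a slack. So the step is blocked at some $j$, and (3.2) gives, for every such $j$,

$$\alpha P_j\ge\sigma h_j/2.\tag{5.3}$$

In particular, $j\ge2$. The next lemma shows that a pending index with small $h_i$ makes a large jump as soon as it fails to block.

**Lemma 5.3.** *There is a constant $c_3>0$ with the following property. Let $\rho\ge4$ be separated, and let $i$ be pending with $h_i\le\rho/50$. If the step is not blocked at $i$, then $\alpha P_i\ge c_3\rho$.*

*Proof.* We claim that, for every $j\ne i$,

$$h_j\ge0.49\rho,\qquad P_j\le C_3(P_i+h_j),\qquad\text{where } C_3=11(1+2R).\tag{5.4}$$

For $j<i$, the first inequality is Lemma 4.2(b). Lemma 4.3(a) then gives $P_j\le P_i+1.02\rho/15\le P_i+h_j$.

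For $m>i$, we have $z_m\ge z_{i+1}=s_i+\rho-2x_i\ge0.96\rho$. Thus $x_m\le\rho/z_m\le\rho/2$, and (2.1) gives $z_m\ge(m-i)\rho/2$. Consequently,

$$x_m/h_m\le\rho/z_m^2\le(m-i)^{-2}.$$

For $j>i$, it follows that $\prod_{i\le m<j}(1+x_m/h_m)\le2e^{\pi^2/6}<11$. Iterating (3.3), we obtain

$$P_j\le11\big(P_i+R(j-i)\rho\big)\le11(P_i+2Rh_j).$$

This proves (5.4).

If $\alpha\ge\min\{\alpha_0,\sigma/(4C_3)\}$, the lemma follows from $P_i\ge\rho/320$. Otherwise, the step is short and blocked at some $j\ne i$. By (5.3) and (5.4), $\sigma h_j/2\le C_3\alpha P_i+\sigma h_j/4$, so $\alpha P_i\ge c\rho$. ∎

Fix $\delta=\min\{1/100,c_3/3\}$. A short step blocked at $i$ is *deep at $i$* if $h_i\le\delta\rho$. All remaining short steps are *shallow*.

**Lemma 5.4.** *If $\rho$ is separated, there are $O(n\min\{\rho,1\})$ shallow steps.*

*Proof.* The quantity $z_{n+1}-z_1$ starts at zero and stays in $[0,n\rho]$. A step changes it by $\alpha P_{n+1}$. By Lemma 4.3(a), for every $j$,

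$$\alpha P_{n+1}\ge\alpha P_j-\alpha\omega n\rho/15.$$

In a shallow step, take $j$ to be a blocking index. Then $h_j\ge\frac\delta2\max\{\rho,1\}$, where for $\rho\le1/2$ we use $h_j\ge1-\rho$. In all other steps, take $j=1$, for which $P_j=0$.

Sum over any initial part of the run that contains $k$ shallow steps. By (5.3) and Lemma 4.1,

$$k\,\frac{\sigma\delta}4\max\{\rho,1\}\le n\rho+\frac{12}{15}n\rho.\qquad∎$$

**Lemma 5.5.** *Let $\rho$ be separated. Deep steps at $i$ occur only if $\rho>1/2$ and $i>\ell+1$. Their number is at most*

$$\log_{1+\sigma}T_i+O\big(1+\log(n/i)\big).$$

*Proof.* If $\rho\le1/2$, then $h_i\ge1/2$, so no step is deep. In a deep step at $i$, this index is pending by Lemma 4.2(d). Hence $i>\ell+1$ and the step is early.

Suppose that $k\ge1$ deep steps at $i$ follow a point with $s_i=\bar s$. Lemma 4.4 gives

$$c\,\bar s\,(1+\sigma)^{k-1}\le\delta\rho.\tag{5.5}$$

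Taking $\bar s=1$ bounds the total number by $\log_{1+\sigma}\rho+O(1)$. This settles the case $\rho<4$. For $\rho\ge4$, it remains to prove the bound with $2^{i/\Gamma}$ in place of $T_i$.

Starting with the first deep step at $i$, take the maximal sequence of consecutive steps that are blocked at $i$ and begin with $s_i\le\delta\rho$. Along this sequence $x_i$ decreases, so $x_i\le\delta\rho$ and $h_i\le\rho/50$. In particular, $i$ stays pending. By Lemma 4.4, the sequence has a finite length $k$.

At the end of the sequence, one of three things happens. The algorithm stops, or $s_i>\delta\rho$, or Lemma 5.3 applies to the next step. In the last case,

$$s_i^+\ge z_i+\alpha P_i\ge-\delta\rho+3\delta\rho.$$

By (5.5), only $O(1)$ further deep steps at $i$ are possible.

To bound $k$, assume $k\ge2$ and consider the corrector step among the last two steps of the sequence. At its beginning, $x_i\le\rho(1-\sigma)^{k-2}$ and, by Lemma 4.4, $s_i\ge c(1+\sigma)^{k-2}$. Since $(1-\sigma)^{-\gamma}(1+\sigma)^{1-\gamma}=(1+\sigma)^\Gamma$, we get

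$$Q:=(\rho/x_i)^\gamma s_i^{1-\gamma}\ge c(1+\sigma)^{\Gamma(k-2)}.\tag{5.6}$$

At the beginning of the same iteration, all slacks were at least $c$, by (4.4). Also $x_j\ge0.49\rho$ for $j<i$ at that point, because the predictor does not increase $x$. Hence $\hat\mu\ge c\rho i/n$. With $t=x_is_i/\hat\mu$, we obtain

$$Q=(\rho/\hat\mu)^\gamma t^{-\gamma}s_i\le C(n/i)\,t^{-\gamma}s_i.$$

If $t>t_0$, then $t^{-\gamma}s_i\le C\rho\le C2^i$. If $t\le t_0$, we use the fact that the step is blocked at $i$, so $\Delta x_i<0$. Then (2.3), (3.2) and Lemma 4.3(b) give

$$c\,t^{-\gamma}s_i\le r_is_i<P_i\le2R\,2^i.$$

In both cases $Q\le C(n/i)2^i$. Comparison with (5.6) completes the proof. ∎

We can now state the main result.

**Theorem 5.6.** *Apply Algorithm 1, with an admissible AET function of exponent $\gamma$, to the LCP of Subsection 2.1. Let $N$ be its number of steps, and let $G$ be given by (1.1).*

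*(i) If $0<\rho\le1$, then*

$$\frac{\rho(n-2)}{13}\le N\le C\big(\rho n+\log(n/\varepsilon)\big).$$

*(ii) If $1\le\rho\le2^n$, then*

$$N\ge\max\Big\{\frac{n-\ell-2}{13},\ \frac{G(n,\ell)}{\log_2(1+\sigma)}-Cn\Big\}.$$

*If, in addition, $|2^k-\rho|\ge\rho/20$ for $k=1,\dots,n-1$, then*

$$N=\frac{G(n,\ell)}{\log_2(1+\sigma)}+O\big(n+\log(1/\varepsilon)\big).$$

*(iii) If $\rho\ge2^n$, then $N=O(\log(n/\varepsilon))$.*

*Proof.* The lower bounds with denominator 13 follow from Lemma 5.1. For the upper bound in (i), add the long, shallow and deep steps. Deep steps occur only when $\rho>1/2$, and Lemma 5.5 then bounds their number by $O(n)$, since $\sum_{i\le n}\ln(n/i)\le n$.

For (ii), note that $\log_2T_i=\min\{\ell,i/\Gamma\}$ is nondecreasing in $i$ and lies in $[0,n]$. Its sums over $\ell+2\le i\le n$ and over $\ell+1<i\le n$ therefore both equal $G(n,\ell)+O(n)$. Lemma 5.2 gives the lower bound. Lemmas 5.4 and 5.5, together with the bound on long steps, give the upper bound.

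For (iii), equation (2.2) gives $z_i\le-\rho/2$ for all $i\le n$. Thus $x_i\ge\rho/2$ and $s_i\le2$. By (3.3), $P_i\le R2^i\le2Rh_i$. According to (5.3), every short step has $\alpha\ge\sigma/(4R)$. So all step lengths are bounded below by a constant, and Lemma 4.1 applies. ∎

**Corollary 5.7.** *Fix $\varepsilon$ and the parameters of Algorithm 1. Consider admissible AET functions and separated ratios $\rho\in[1,2^n]$.*

*(a) If $\ell=O(\sqrt n)$, every admissible function needs $n\ell/(2\log_2(1+\sigma))+O(n)$ iterations.*

*(b) The largest iteration number over these ratios is*

$$\frac{n^2}{4(\Gamma+\Gamma^{-1})\log_2(1+\sigma)}+O(n).$$

*(c) The iteration numbers of two functions with the same exponent differ by $O(n)$. If their exponents differ and $\ell/n$ tends to a limit in $(0,1)$, the function with the larger exponent saves $\Theta(n^2)$ iterations.*

*Proof.* Part (a) follows from (1.1). The function $G(n,\cdot)$ is maximal at $\ell=n/(\Gamma+\Gamma^{-1})$, with value $n^2/(2(\Gamma+\Gamma^{-1}))$. Half-integer values of $\ell$ give separated ratios, which proves (b). Finally, $G(n,\ell)=n^2G(1,\ell/n)$, and the integral defining $G(1,\xi)$ is strictly decreasing in $\Gamma>1$ for $0<\xi<1$. This proves (c). ∎

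## 6. Comparison with numerical results

For the function and parameters of [9], we have $b\approx12.29$ and $\Gamma\approx7.14$. The worst case in Corollary 5.7(b) is then about $n^2/29.1$ iterations, and it occurs near $\rho=2^{0.137n}$.

The tests in [9] draw $x^0$ and $s^0$ from boxes. Replacing each box by its midpoint gives problems of our form. The following table compares the reported averages for $n=100$ and $\varphi(t)=t^2-t+\sqrt t$ with the growth given by Theorem 5.6 at fixed accuracy.

| Ratio $\rho$ of midpoints | Iterations reported in [9] | Theorem 5.6 |
|---|---|---|
| $1/209$ | 4.45 | between $c\rho n$ and $C(\rho n+\log n)$ |
| $1/20$ | 6.0 | between $c\rho n$ and $C(\rho n+\log n)$ |
| $1$ | 51.85 to 56.1 | $\Theta(n)$ |
| $20$ | 201.1 | main term 182, error $O(n)$ |
| $209$ | 377.7 | main term 277, error $O(n)$ |

The comparison is only qualitative. The reported starting points are random, and our error term has an unspecified constant. We have not run new experiments.

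For constant starting vectors, the theorem accounts for the three observed regimes and for the near agreement between $t^2-t+\sqrt t$ and $\sqrt t$. It also gives two effects that the reported tests do not show. The count falls again when $\rho$ is very large. Moreover, the apparently constant count for a small fixed $\rho$ becomes linear once $n$ is much larger than $1/\rho$.

## 7. Conclusion

For constant starting vectors, admissible AET functions and separated ratios in $[1,2^n]$, we determined the iteration number of the implemented PC IPA of [9] on Csizmadia's matrix up to $O(n)$ at fixed accuracy. As the ratio ranges over all separated values, the count moves from at most logarithmic to quadratic in $n$, although the matrix and its handicap stay the same.

On this family, the result also addresses the question in [9] of which AET function to use. Within the admissible class, only the exponent at zero affects the main term. The functions $t^2-t+\sqrt t$ and $\sqrt t$ both attain the best exponent in the class.

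Three cases are not settled here:

- For the excluded ratios near powers of two, we prove the lower bounds but not termination.
- The classical function $\varphi(t)=t$ is not admissible, and the proof of Lemma 4.1 does not apply to it.
- For random starting points, we do not know whether an analogous formula holds.
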